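\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\tN}{\widetilde N}

\title{LAN property for a diffusion with general jumps:\\ Fisher information and the dimension of the jump measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

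\begin{abstract}
This paper studies a multidimensional ergodic diffusion with jumps whose drift, diffusion coefficient, intensity and jump coefficient all contain unknown parameters. The L\'evy measure may have any activity and need not have a density. Local asymptotic normality (LAN) is proved for $n$ observations with step $\Delta_n$, under the only sampling conditions $\Delta_n\to0$ and $n\Delta_n\to\infty$. The information of order $n$ about the jump coefficient is governed by the geometry of the jump measure. For a rectifiable measure it is explicit and comes from the normal directions. For an arbitrary measure, the logarithmic average over the steps of its local trace is comparable to the codimension, and equals it when the jumps do not alter the Brownian noise.

\medskip
\noindent{\bf R\'esum\'e.} {\bf Propri\'et\'e LAN pour une diffusion \`a sauts g\'en\'eraux.} On \'etablit la normalit\'e asymptotique locale d'une diffusion ergodique multidimensionnelle \`a sauts, sans hypoth\`ese sur l'activit\'e ni sur la r\'egularit\'e de la mesure de L\'evy. L'information d'ordre $n$ sur le coefficient de saut est d\'ecrite par les espaces tangents de la mesure des sauts dans le cas rectifiable, et par sa codimension dans le cas g\'en\'eral.
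\end{abstract}

\section{Introduction and main results}

Let $B$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure on $\R_+\times E$ with intensity $\lambda(\theta,z)\nu(dz)dt$. Here $E$ is a Borel subset of a Euclidean space and $\nu\neq0$ is $\sigma$-finite. We study the $\R^d$-valued solution of
\begin{equation}\label{sde}
dX_t=b(\vt,X_t)dt+\sigma(\beta,X_t)dB_t+\int_E c(\gamma,X_{t-},z)\big(N(dt,dz)-\lambda(\theta,z)\nu(dz)dt\big),\qquad X_0=x_0.
\end{equation}
The parameter $\vt=(\theta,\beta,\gamma)$ ranges over a ball centered at the true value $\vt_0$, and $\nu$ is normalized by $\lambda(\theta_0,\cdot)=1$. In this section, a parameter that is not displayed takes its true value. We write $a=\sigma\sigma^\T$, $\dot c=\partial_\gamma c$ and $\ell=\partial_\theta\log\lambda$, and make the following assumptions.

\begin{itemize}
\item[(A1)] The functions $b,\sigma,c,\log\lambda$ are $C^\infty$ in $(\vt,x)$, and $\sigma$ and $\Id+\nabla_xc$ are invertible. There is a function $\zeta:E\to(0,\infty)$, belonging to $L^q(\nu)$ for all $q\geq2$, such that for all $\vt$,
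\[
|\nabla_xb|+|\nabla_x\sigma|\leq C,\qquad |\nabla_xc|+|(\Id+\nabla_xc)^{-1}-\Id|\leq C\zeta .
\]
The functions $b,\sigma,\sigma^{-1},c/\zeta$ and each of their derivatives grow at most polynomially in $x$, uniformly in $(\vt,z)$. The function $\log\lambda$ and each of its derivatives are bounded by a constant times $\zeta\wedge1$.
\item[(A2)] Under $\vt_0$ there is an invariant probability $\pi$ with moments of all orders, and the law of $X_t$ converges to $\pi$ in total variation from every starting point. Alternatively, the coefficients do not depend on $x$, and we set $\pi=\delta_0$.
\item[(A3)] For $\pi$-almost every $x$, the map $z\mapsto c(x,z)$ is one-to-one and does not vanish.
\end{itemize}
Sufficient conditions for (A2) can be found in \cite{M07}. The image $F_x$ of $\nu$ under $c(x,\cdot)$ is the \emph{jump measure} at $x$. No assumption is made on its regularity or on its Blumenthal--Getoor index.

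The data are $X^n=(X_{t_0},\dots,X_{t_n})$, where $t_k=k\Delta_n$ and
\begin{equation}\label{hf}
\Delta_n\to0,\qquad n\Delta_n\to\infty .
\end{equation}
Their density is denoted by $p(\cdot\,;\vt)$.

We now define the information about $\gamma$. Suppose that an observation interval of length $t$ starts at $x$ and contains a jump with mark $z$, after a fraction $u$ of its length. The increment is then nearly Gaussian, with mean $c(x,z)$ and covariance $t\Sigma_u(x,z)$, where
\[
\Sigma_u=uA^-+(1-u)A^+,\qquad A^-=(\Id+\nabla_xc)\,a(x)\,(\Id+\nabla_xc)^\T,\qquad A^+=a(x+c).
\]
Since $u$ is not observed, the noise has density $g_{x,z}=\int_0^1\phi_{\Sigma_u(x,z)}du$ and covariance $\bar\Sigma=\Sigma_{1/2}$, where $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. We blur the jump measure with this noise and take the score:
\[
q_t(x,y)=\int_E t^{-d/2}g_{x,z}\Big(\frac{y-c(x,z)}{\sqrt t}\Big)\zeta(z)^2\nu(dz),\qquad s_t=-\sqrt t\,\nabla_y\log q_t .
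\]
The factor $\zeta^2$ only serves to make the measure finite. For $t\in(0,1]$, set
\[
\cI_t(x,z)=\int_{\R^d}(s_ts_t^\T)\big(x,c(x,z)+\sqrt t\,v\big)g_{x,z}(v)dv,\qquad
K_t=\iint \dot c^\T\cI_t\,\dot c\;d\nu\,d\pi .
\]
The family $(K_t)$ is bounded. Finally, with $\dot b=\partial_\theta b-\int c\,\ell^\T d\nu$, let
\[
\Gamma_1=\int\dot b^\T a^{-1}\dot b\,d\pi+\int\ell\ell^\T d\nu,\qquad
(\Gamma_2)_{ij}=\frac12\int\tr\big(a^{-1}\partial_{\beta_i}a\;a^{-1}\partial_{\beta_j}a\big)d\pi .
\]

\begin{theorem}\label{lan}
Assume {\rm(A1)--(A3)} and \eqref{hf}, and put $\Gamma^n=\operatorname{diag}(\Gamma_1,\Gamma_2,K_{\Delta_n})$. There are statistics $\Xi_n$ such that, for every bounded sequence $h=h^n=(h_1,h_2,h_3)$ and $\vt_n=\vt_0+\big(h_1/\sqrt{n\Delta_n},\,h_2/\sqrt n,\,h_3/\sqrt n\big)$, we have under $\vt_0$
\[
\log\frac{p(X^n;\vt_n)}{p(X^n;\vt_0)}=h^\T\Xi_n-\frac12h^\T\Gamma^nh+o_\P(1).
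\]
Along every subsequence on which $K_{\Delta_n}$ has a limit $K$, the vector $\Xi_n$ converges in law to $\mathcal N\big(0,\operatorname{diag}(\Gamma_1,\Gamma_2,K)\big)$.
\end{theorem}

In particular, if $\Gamma^n$ stays uniformly positive definite, the LAN property holds along the whole sequence, with rate $(nK_{\Delta_n})^{1/2}$ for $\gamma$.

The second theorem identifies $K_t$. A measure on $\R^d$ is called \emph{rectifiable} if it is a sum over $k=0,\dots,d$ of measures absolutely continuous with respect to $k$-dimensional Hausdorff measure on a countable union of $k$-dimensional $C^1$ submanifolds. Such a measure has a tangent space at almost every point. For an arbitrary $F_x$, the lower and upper local dimensions $\underline\alpha(x,z)$ and $\overline\alpha(x,z)$ are the lower and upper limits, as $r\to0$, of
\[
\log F_x\big(\bB(c(x,z),r)\big)\big/\log r ,
\]
where $\bB$ denotes a closed ball. Let $e_-$ and $e_+$ denote the smallest and largest eigenvalue of a matrix, and set
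\[
\kappa_-=\int_0^1e_+(\bar\Sigma^{-1}\Sigma_u)du,\qquad \kappa_+=\int_0^1e_+(\Sigma_u^{-1}\bar\Sigma)du,\qquad
\langle f\rangle_\Delta=\frac1{\log(1/\Delta)}\int_\Delta^1f(t)\frac{dt}t .
\]
Note that $\kappa_-=\kappa_+=1$ wherever $A^-=A^+$. Put $m(dx,dz)=\pi(dx)\zeta(z)^2\nu(dz)$.

\begin{theorem}\label{geo}
Assume {\rm(A1)--(A3)}.

\smallskip\noindent{\rm(i)} Suppose that $F_x$ is rectifiable for $\pi$-almost every $x$, and let $V(x,z)$ be its tangent space at $c(x,z)$. Let $g^\perp$ be the density of the orthogonal projection of $g_{x,z}(v)dv$ on $V^\perp$. Then, as $t\to0$,
\[
K_t\to\iint\dot c^\T\cI_0\,\dot c\;d\nu\,d\pi,\qquad \cI_0=\int_{V^\perp}\frac{\nabla g^\perp(\nabla g^\perp)^\T}{g^\perp}.
\]
The kernel of $\cI_0$ is $V$. Hence the limit is positive definite unless, for some $w\neq0$, the vector $\dot c\,w$ is almost everywhere tangent to the jump measure.

\smallskip\noindent{\rm(ii)} For an arbitrary jump measure and any nonnegative $\varphi\in L^2(m)$, the function $f(t)=\int\varphi\tr(\bar\Sigma\,\cI_t)dm$ satisfies
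\[
\int\frac{\varphi}{\kappa_-}(d-\overline\alpha)\,dm\leq\liminf_{\Delta\to0}\langle f\rangle_\Delta\leq\limsup_{\Delta\to0}\langle f\rangle_\Delta\leq\int\varphi\,\kappa_+(d-\underline\alpha)\,dm .
\]

\smallskip\noindent{\rm(iii)} Suppose that, for $(x,z)$ in a set of positive $m$-measure, there is $\alpha<\operatorname{rank}\dot c(x,z)$ such that $r^{-\alpha}F_x(\bB(c(x,z),r))$ stays between two positive constants as $r\to0$. Then $\liminf_{t\to0}\tr K_t>0$.
\end{theorem}

The choices $\varphi=e_\pm(\bar\Sigma^{-1}\dot c\dot c^\T)/\zeta^2$ turn (ii) into upper and lower bounds for $\langle\tr K\rangle_\Delta$. Thus, if the local dimension $\alpha$ exists and $\dot c$ has rank $d$, then
\[
\liminf_{\Delta\to0}\langle\tr K\rangle_\Delta>0\quad\Longleftrightarrow\quad \alpha<d\ \text{ on a set of positive $m$-measure.}
\]
Singularity of the jump measure is therefore not the deciding property, since a singular measure of full dimension gives $\langle K\rangle_\Delta\to0$. Here are three examples.

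\begin{enumerate}
\item Let $d=1$, $c=\gamma z$ with $\gamma\ne0$, and let $\sigma$ be constant. If $\nu$ has a local dimension $\alpha(z)$, then
\[
\langle K\rangle_\Delta\to\sigma^{-2}\int z^2(1-\alpha(z))\,\nu(dz).
\]
For marks with the middle-thirds Cantor law, $1-\alpha=1-\log2/\log3$, and by (iii) the rate is $\sqrt n$ for every sequence satisfying \eqref{hf}. In $\R^d$, with $a=\Id$ and an unknown invertible matrix $\gamma$, the limit of $\langle\tr K\rangle_\Delta$ is $\int|z|^2(d-\alpha(z))\nu(dz)$.

\item Let the jump term be $\sum_jc_j(\gamma)dL^j_t$, with nonzero and pairwise nonparallel vectors $c_j$, and let $\sigma$ be constant. Suppose that the $L^j$ are independent pure jump L\'evy processes with absolutely continuous L\'evy measures $\nu_j$, for instance tempered stable of any index. By (i),
\[
K_t\to\sum_j\Big(\int z^2\nu_j(dz)\Big)\,\dot c_j^\T\Big(a^{-1}-\frac{a^{-1}c_jc_j^\T a^{-1}}{c_j^\T a^{-1}c_j}\Big)\dot c_j .
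\]
The direction of $c_j$ carries information of order $n$, and its length does not. When the coefficients depend on the state, (i) applies with $V=\R\,c_j(x)$.

\item For a scalar nonlinear equation driven by a Poisson process, $\cI_0$ is the Fisher information of $g_{x,z}$. When $A^-\neq A^+$, it lies strictly between $1/\bar\Sigma$ and $\int_0^1du/\Sigma_u$. The latter value is the mean information with observed jump times in \cite{CDG}.
\end{enumerate}

Kohatsu-Higa, Nualart and Tran \cite{KNT14} extended the results of Gobet \cite{G01,G02} to a Brownian motion with drift plus a Poisson process, as a first step towards nonlinear equations. Their matrix is formed by our blocks $\Gamma_1$ and $\Gamma_2$ when the jump size is $1$. In \cite{KNT17} they treated a drift parameter under compound Poisson noise, and stated the case of a general L\'evy process as an open problem. Ogihara and Uehara \cite{OU} obtained LAN jointly for drift, diffusion and jump parameters. They assume finite activity, a jump density whose support does not depend on the parameter, and a bound on $\Delta_n$ of the type $n^{1+\eta}\Delta_n^2\to0$. Their rate for the jump parameters is $\sqrt{n\Delta_n}$, as conjectured in \cite{JS} for fixed supports. For stable jumps in the presence of a Brownian part, see \cite{AJ,BC}.

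Information of order $n$ about a jump size was found by A\"it-Sahalia and Jacod \cite{AJ} for a Brownian motion plus a scaled Poisson process. It was also found by Cl\'ement, Delattre and Gloter \cite{CDG} for finitely many jumps of a scalar diffusion at observed times, and the variance $\Sigma_u$ comes from their work. For a fixed measure under independent additive noise, the link between Fisher information and dimension is due to Guionnet and Shlyakhtenko \cite{GS} and to Wu and Verd\'u \cite{WV}. Their entropy argument is the starting point for Theorem \ref{geo}(ii). We need a local version of it, in which the noise is not Gaussian and depends on the jump. We are not aware of an earlier LAN theorem for \eqref{sde} with a general L\'evy measure, nor of an earlier description of its information by tangent spaces or dimension.

The proof combines Gobet's Malliavin weights with the expansion of square roots of densities due to Le Cam and Jeganathan \cite{J82}, which was applied to jump processes in \cite{CG,OU}. It was observed in \cite{KNT14} that an It\^o--Taylor expansion is of no help, because all the moments of a Poisson increment have the same order. We turn this fact to our advantage: the functionals whose moments are all $O(\Delta)$ form an algebra that is stable under the Skorohod integral. This gives bounds on the weights with no loss in $\Delta$. The score for $\gamma$ is then identified by a comparison in $L^1$ which does not use any regularity of $F_x$.

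Two questions are not treated. We do not construct estimators attaining the bounds that follow from LAN, and we do not determine the slower rates in the directions where $K_{\Delta_n}$ degenerates.

\section{Preliminaries}

Throughout, $\Delta=\eps^2\in(0,1]$. The symbol $\rho$ denotes a function $C(1+|x|)^C$, with constants that do not depend on $\Delta$ or $\vt$ and may change from line to line. To lighten the notation, each of $\theta,\beta,\gamma$ is treated as a scalar in the one-step computations. The general case follows by taking directional derivatives and polarizing.

We rescale one observation interval to $[0,1]$. Let $W$ be a Brownian motion, and let $N$ now be an independent Poisson measure on $[0,1]\times E$ with intensity $\Delta\,du\,\nu(dz)$ and compensated version $\tN$. For predictable $f=(f^0,f^1,f^2)$, set
\[
\Lambda_u(f)=\Delta\int_0^uf^0_vdv+\eps\int_0^uf^1_vdW_v+\int_0^u\!\!\int_Ef^2_v(z)\tN(dv,dz).
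\]
For $q\geq2$ and Hilbert-valued $f$, the Burkholder--Davis--Gundy and Kunita inequalities give
\begin{equation}\label{kunita}
\E|\Lambda_u(f)|^q\leq C\Delta\int_0^u\E\Big[|f^0_v|^q+|f^1_v|^q+\Big(\int|f_v^2|^2d\nu\Big)^{q/2}+\int|f_v^2|^qd\nu\Big]dv .
\end{equation}
The drift $\bar b=b-\int c\,(\lambda-1)d\nu$ satisfies the same conditions as $b$, and $\partial_\theta\bar b=\dot b$ at $\vt_0$. For each $\vt$, define $Y$ and $L$ by
\[
Y_u=x+\Lambda_u\big((\bar b,\sigma,c)(Y_-)\big),\qquad L_u=1+\Lambda_u\big(0,0,(\lambda-1)L_-\big).
\]
By Girsanov's theorem, under $\P_\vt=L_1\cdot\P$ the variable $Y_1$ has the law of $X_\Delta$ started at $x$. At $\vt_0$ we have $L=1$.

Let $D$ and $\delta$ be the Malliavin derivative and the Skorohod integral with respect to $W$, see \cite{N06}. Let $\|\cdot\|_{j,q}$ be the Sobolev norms, the expectation being taken over both $W$ and $N$. For a family $F$ of functionals indexed by $(\Delta,\vt,x)$, we write
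\[
F\in\cB\quad\text{if }\ \|\partial F\|_{j,q}\leq\rho,\qquad\qquad F\in\cS\quad\text{if }\ \|\partial F\|_{j,q}^q\leq\rho\Delta ,
\]
for all $j\geq0$, all $q\geq2$ and every derivative $\partial$ in $\vt$ of order $\geq0$. For processes, the bounds are uniform in time. For jump integrands, the norms are allowed an additional factor $\zeta(1+\zeta)^C$. H\"older's inequality gives
\[
\eps\cB\subset\cS\subset\cB,\qquad \cB\cdot\cB\subset\cB,\qquad \cS\cdot\cS\subset\cS .
\]
The class $\cS$ is also stable under multiplication by deterministic elements of $\cB$. By Meyer's inequalities, applied conditionally on $N$, the operator $\delta$ preserves both classes.

Let $J=\nabla_xY$, and put
\[
\cU_u=\sigma^{-1}(Y_u)J_uJ_1^{-1},\qquad M=\int_0^1\!\!\int_E\partial_\gamma c(x,z)\,\tN(du,dz).
\]

\begin{lemma}\label{expand}
{\rm(a)} The following belong to $\cS$:
\[
Y-x,\quad L-1,\quad\partial_\theta\log L_1,\quad\cU-\sigma^{-1}(x),\quad\Delta^{-1}\partial_\theta Y_1-\partial_\theta\bar b(x),\quad\eps^{-1}\partial_\beta Y_1-\partial_\beta\sigma(x)W_1 .
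\]
{\rm(b)} Let $R$ be either $\partial_\gamma Y_1-M$ or $Y_u-x-\eps\sigma(x)W_u-\int_0^u\!\int c(x,z)d\tN$. Then $\|R\|_{1,q}^q\leq\rho\Delta^2$ for all $q\geq2$.

\noindent{\rm(c)} As $\Delta\to0$, both $\eps^{-1}M$ and $\eps^{-1}(Y_u-x)-\sigma(x)W_u$ tend to $0$ in probability, locally uniformly in $x$.
\end{lemma}

\begin{proof}
By \eqref{kunita} and Gronwall's lemma, $\E|Y_u|^q\leq\rho$. The derivatives of $Y,J,J^{-1},L$ with respect to $\vt$ and $W$ exist and solve the formally differentiated equations, see \cite{BGJ,K19}. These equations, and those for $J,J^{-1},L$ themselves, are linear. By (A1), their coefficients are bounded by $C$, and by $C\zeta$ in the jump term. Their forcing terms involve only derivatives of lower order. Hence \eqref{kunita}, Gronwall's lemma and induction on the order show that $Y,J,J^{-1},L\in\cB$. In the same way, the solution of such a linear equation is in $\cB$ whenever its forcing term is.

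Since $D_v\Lambda_u(f)=\eps f^1_v{\bf1}_{\{v\leq u\}}+\Lambda_u(D_vf)$, inequality \eqref{kunita} yields
\begin{equation}\label{rules}
f\in\cB\ \Rightarrow\ \Lambda(f)\in\cS,\qquad\qquad f\in\cS\ \Rightarrow\ \|\Lambda_u(f)\|_{j,q}^q\leq\rho\Delta^2 .
\end{equation}
The first rule shows that $Y-x$, $J-\Id$, $J^{-1}-\Id$ and $L-1$ are in $\cS$. It also applies to
\[
\partial_\theta\log L_1=\iint\partial_\theta\log\lambda\,d\tN-\Delta\int(\lambda-1)\partial_\theta\log\lambda\,d\nu .
\]
Next, let $\psi$ be smooth with derivatives of polynomial growth. Each derivative of $\psi(\vt,Y_u)-\psi(\vt,x)$ is bounded by $\rho$ times a polynomial, without constant term, in $|Y_u-x|$ and the norms of the derivatives of $Y_u$. So this difference is in $\cS$, and the claim on $\cU$ follows.

The processes $\Delta^{-1}\partial_\theta Y$ and $\eps^{-1}\partial_\beta Y$ solve linear equations with respective forcing terms
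\[
\int_0^u\partial_\theta\bar b(Y_v)dv,\qquad \eps\int_0^u\partial_\beta\bar b(Y_v)dv+\int_0^u\partial_\beta\sigma(Y_v)dW_v .
\]
They are thus in $\cB$, and by \eqref{rules} they differ from these terms by elements of $\cS$. Replacing $Y_v$ by $x$ in the forcing terms completes the proof of (a).

In (b), each $R$ is the sum of an element of $\Delta\cB$ and of some $\Lambda(f)$ with $f\in\cS$. The second rule in \eqref{rules} applies.

For (c), consider $\eps^{-1}\iint fd\tN$ with $f$ deterministic and $|f|\leq\rho\zeta$. The marks with $\zeta\leq r$ contribute a variance of at most $\rho\int_{\zeta\leq r}\zeta^2d\nu$. With probability tending to one there is no atom with $\zeta>r$, and the compensator of these marks contributes $O(\eps)$. Letting $\Delta\to0$ and then $r\to0$, we see that the integral tends to $0$ in probability. Together with (b), this gives (c).
\end{proof}

We now express the derivatives of the transition density as conditional expectations. We use the normalized derivatives $\partial_1=\eps^{-1}\partial_\theta$, $\partial_2=\partial_\beta$, $\partial_3=\partial_\gamma$, and we set
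\[
\cH_i(G)=\partial_iG+G\,\partial_i\log L_1+\eps^{-1}\delta(G\,\cU\,\partial_iY_1),\qquad H_i=\cH_i(1),\qquad H_{ij}=\cH_i(H_j).
\]

\begin{proposition}\label{weights}
The transition density $p_\vt(x,y)$ of $X$ over a time $\Delta$ exists, is smooth in $(\vt,y)$, and satisfies $\|\nabla_y^jp_\vt(x,\cdot)\|_{L^1}\leq\rho\,\eps^{-j}$ for every $j$. Moreover,
\[
\partial_ip_\vt=p_\vt\,\E_\vt[H_i\,|\,Y_1=y],\qquad \partial_i\partial_jp_\vt=p_\vt\,\E_\vt[H_{ij}\,|\,Y_1=y],
\]
\[
\E_\vt H_i^2\leq\rho,\qquad \E_\vt H_i^4+\E_\vt H_{ij}^2\leq\rho/\Delta .
\]
\end{proposition}

\begin{proof}
We have $D_uY_1=\eps J_1J_u^{-1}\sigma(Y_u)=\eps\,\cU_u^{-1}$. Hence, for $\psi\in C_b^\infty$ and $\R^d$-valued $F\in\cB$,
\begin{equation}\label{ibp}
\E[\nabla\psi(Y_1)\cdot F\,|\,N]=\eps^{-1}\E[\psi(Y_1)\,\delta(\cU F)\,|\,N].
\end{equation}
Iterating \eqref{ibp} shows that $\E_\vt e^{i\omega\cdot Y_1}$ and its derivatives in $\vt$ decay faster than any power of $|\omega|$. This gives the smoothness of the density. The same iteration gives the $L^1$ bounds. Since $L_1$ depends only on $N$, \eqref{ibp} also yields $\partial_i\E_\vt[\psi(Y_1)G]=\E_\vt[\psi(Y_1)\cH_i(G)]$, and the two representations follow.

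By Lemma \ref{expand}(a), $\partial_\theta\log L_1$, $\partial_1Y_1$ and $\partial_3Y_1$ are in $\cS$, while $\eps^{-1}\partial_2Y_1\in\cB$. So $\cH_1$ and $\cH_3$ map $\R+\cS$ into $\eps^{-1}\cS$ and $\cB$ into $\eps^{-1}\cB$, and $\cH_2$ maps $\cB$ into $\cB$. Therefore each $H_i$ is in $\eps^{-1}\cS$ or in $\cB$, and each $H_{ij}$ is in $\eps^{-2}\cS$ or in $\eps^{-1}\cB$. This proves the moment bounds under $\P$. They carry over to $\P_\vt$ because $\E_\vt|F|^q\leq\E|F|^q+\|L_1-1\|_2\|F\|_{2q}^q$.
\end{proof}

From now on $\vt=\vt_0$ unless indicated, and $p=p_{\vt_0}(x,\cdot)$. For $(u,z)\in(0,1)\times E$, let $Y^{u,z}$ be the value of $Y_1$ when the atom $(u,z)$ is added to $N$. Let $p^{u,z}$ be its density, and put $\bar p^{u,z}(y)=\phi_{\Delta\Sigma_u(x,z)}(y-x-c(x,z))$.

\begin{lemma}\label{onejump}
If $\nu(E')<\infty$, then for each $x$, as $\Delta\to0$,
\[
\int_{E'}\!\int_0^1(1+\zeta)\Big(\|p^{u,z}-\bar p^{u,z}\|_{L^1}+\eps\|\nabla p^{u,z}-\nabla\bar p^{u,z}\|_{L^1}\Big)du\,d\nu\to0 .
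\]
\end{lemma}

\begin{proof}
Let $f_\eps$ be the density of $\eps^{-1}(Y^{u,z}-x-c(x,z))$. By Lemma \ref{expand}(c), applied before and after time $u$, this variable equals
\[
(\Id+\nabla_xc)\,\sigma(x)W_u+\sigma(x+c)(W_1-W_u)+o_\P(1).
\]
So $f_\eps$ converges weakly to $\phi_{\Sigma_u}$. The Markov property at time $u$ and Proposition \ref{weights}, used with the step $(1-u)\Delta$, give
\[
\|\nabla^jf_\eps\|_{L^1}\leq\rho\,(1+\zeta)^C(1-u)^{-j/2}.
\]
The convolution of $f_\eps$ with a fixed Gaussian kernel converges in $L^1$, by Scheff\'e's lemma. The bound for $j=1$ allows us to remove the kernel, so $f_\eps\to\phi_{\Sigma_u}$ in $L^1$. Convolving again and using the bound for $j=2$, we get the convergence of the gradients in $L^1$. As $(1-u)^{-1/2}$ is integrable, dominated convergence concludes the proof.
\end{proof}

The next lemma says that $\cI_t$ is a local object. Fix an $x$ for which (A3) holds. Let $Z,U,G$ be independent, where the law of $Z$ is proportional to $\zeta^2\nu$, $U$ is uniform on $[0,1]$, and $G$ is standard Gaussian in $\R^d$. Put
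\[
\Sigma=\Sigma_U(x,Z),\qquad\xi=\Sigma^{1/2}G,\qquad\eta=\Sigma^{-1}\xi,\qquad Z_t=c(x,Z)+\sqrt t\,\xi .
\]
Writing $s_t$ for $s_t(x,Z_t)$, we have
\[
s_t=\E[\eta\,|\,Z_t],\qquad \cI_t(x,Z)=\E[s_ts_t^\T\,|\,Z].
\]
By (A1), $|\Sigma|+|\Sigma^{-1}|\leq\rho\,(1+\zeta(Z))^C$. Thus $s_t$ and $\cI_t(x,Z)$ are bounded by $\rho$ in every $L^q$. In particular, $K_t(x):=\int\dot c^\T\cI_t\,\dot c\,d\nu$ satisfies $|K_t(x)|\leq\rho$.

\begin{lemma}\label{local}
{\rm(a)} If $\psi(Z)\in L^4$ and $(\Theta_t)$ is bounded in $L^4$, then as $t\to0$,
\[
\E[\psi(Z)\Theta_t\,|\,Z_t]-\psi(Z)\E[\Theta_t\,|\,Z_t]\to0\quad\text{in }L^2 .
\]
This holds for any law of $Z$, and also conditionally on $U$.

\noindent{\rm(b)} Let $w\geq0$ be bounded with $\E w(Z)>0$. Let $\P'$ be the probability proportional to $w(Z)\P$, and let $s_t'=\E'[\eta\,|\,Z_t]$. Then $s'_t-s_t\to0$ in $L^q(\P')$ for all $q<\infty$.
\end{lemma}

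\begin{proof}
By (A3), $\psi(Z)$ is a Borel function of $c(x,Z)$. It is therefore a limit in $L^4$ of variables $\chi(c(x,Z))$ with $\chi$ bounded and continuous. Since $\chi(Z_t)\to\chi(c(x,Z))$, we get $\psi_t:=\E[\psi(Z)\,|\,Z_t]\to\psi(Z)$ in $L^4$. The difference in (a) equals $\E[(\psi-\psi_t)\Theta_t\,|\,Z_t]+(\psi_t-\psi)\E[\Theta_t\,|\,Z_t]$, and H\"older's inequality proves (a).

For (b), we have $s_t'=\E[w\eta\,|\,Z_t]/\E[w\,|\,Z_t]$. By (a), $s'_t-s_t\to0$ in $\P'$-probability. Both variables are bounded in every $L^q(\P')$.
\end{proof}

We end with a law of large numbers for functions that vary with $n$.

\begin{lemma}\label{lln}
Assume the first case of {\rm(A2)} and \eqref{hf}. If $|f_n|\leq\rho$, then $n^{-1}\sum_{k<n}f_n(X_{t_k})-\pi(f_n)\to0$ in probability.
\end{lemma}

\begin{proof}
Suppose first that $X$ is stationary. As $\pi(\rho)<\infty$, a truncation reduces the claim to $|f_n|\leq C$. The covariance at lag $t$ is then at most $C\int\|P_t(x,\cdot)-\pi\|_{TV}\,\pi(dx)$, where $P_t$ is the transition kernel. This tends to $0$ as $t\to\infty$, so the variance of the average tends to $0$ when $n\Delta_n\to\infty$.

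Now start from $x_0$ and fix $\tau>0$. The terms with $t_k<\tau$ contribute $O_\P(1/(n\Delta_n))$. The law of the remaining terms is within $\|P_\tau(x_0,\cdot)-\pi\|_{TV}$ of the stationary one. Let $\tau\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{lan}}

Let $S_i=\partial_i\log p_\vt(x,Y_1)=\E[H_i\,|\,Y_1]$ be the scores at $\vt_0$, and let $S=(S_1,S_2,S_3)$. Denote by $\Gamma_1(x)$ and $\Gamma_2(x)$ the functions whose integrals against $\pi$ are $\Gamma_1$ and $\Gamma_2$, the term $\int\ell^2d\nu$ being included in $\Gamma_1(x)$. In the next two lemmas, $x$ is a fixed point at which (A3) holds, and $\Delta\to0$.

Let $T$ be the vector whose coordinates are the Skorohod integrals of the columns of $\cU$. Then $\E[T\,|\,N]=0$ and $T-(\sigma^{-1})^\T W_1\in\cS$. If $F$ depends only on $N$, the independence of $N$ and $W$ and H\"older's inequality give
\begin{equation}\label{FT}
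\|F\cdot T\|_q\leq\rho\big(\|F\|_q+\Delta^{1/(2q)}\|F\|_{2q}\big),\qquad q\geq2 .
\end{equation}
By Lemma \ref{expand}(b),
\[
\|\delta(\cU(\partial_\gamma Y_1-M))\|_2\leq C\|\cU\|_{1,6}\|\partial_\gamma Y_1-M\|_{1,3}\leq\rho\,\Delta^{2/3}.
\]
Combining this with Lemma \ref{expand}(a), we obtain in $L^2$
\begin{equation}\label{H}
\begin{split}
H_1&=(\sigma^{-1}\dot b)\cdot W_1+\eps^{-1}\iint\ell\,d\tN+o(1),\\
H_2&=\tfrac12\big(W_1^\T QW_1-\tr Q\big)+o(1),\qquad Q=\sigma^{-1}\,\partial_\beta a\,(\sigma^{-1})^\T,\\
H_3&=\eps^{-1}M\cdot T+o(1),
\end{split}
\end{equation}
where all coefficients are evaluated at $x$.

\begin{lemma}\label{blocks}
We have $\E S_1^2\to\Gamma_1(x)$, $\E S_2^2\to\Gamma_2(x)$, and $\E[S_iS_j]\to0$ for $i\neq j$.
\end{lemma}

\begin{proof}
We first show that $S_i-H_i\to0$ in $L^2$ for $i=1,2$. It suffices to approximate each leading term in \eqref{H} by functions of $Y_1$. A polynomial in $W_1$ is a limit in $L^2$ of bounded continuous functions of $\sigma(x)W_1$. By Lemma \ref{expand}(c), $\sigma(x)W_1$ may be replaced by $\eps^{-1}(Y_1-x)$ in such a function.

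For the Poisson term, (A3) shows that the functions $\chi(c(x,\cdot))$ with $\chi\in C_c^\infty(\R^d\setminus\{0\})$ are dense in $L^2(\nu)$. So we may assume that $\ell$ has this form. By It\^o's formula, up to a term of order $\Delta$ in $L^2$,
\[
\chi(Y_1-x)=\eps\int_0^1\nabla\chi(Y_u-x)\cdot\sigma(Y_u)dW_u+\iint\big[\chi(Y_{u-}-x+c(Y_{u-},z))-\chi(Y_{u-}-x)\big]d\tN .
\]
The first integrand tends to $0$ in $L^2(\P\otimes du)$. The second tends to $\chi(c(x,z))$ in $L^2(\P\otimes du\otimes\nu)$, by dominated convergence. Hence $\eps^{-1}\chi(Y_1-x)-\eps^{-1}\iint\ell\,d\tN\to0$ in $L^2$, as required.

The limits of $\E S_1^2$, $\E S_2^2$ and $\E[S_1S_2]$ can now be read from \eqref{H}. For $i=1,2$ we have $\E[S_3S_i]=\E[H_3S_i]=\E[H_3H_i]+o(1)$. The variable $\eps^{-1}M\cdot T$ is orthogonal to $\iint\ell\,d\tN$, because $\E[T\,|\,N]=0$. It is also bounded in $L^2$ and tends to $0$ in probability, so it is asymptotically orthogonal to every polynomial in $W_1$.
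\end{proof}

\begin{lemma}\label{key}
We have $\E S_3^2-K_\Delta(x)\to0$.
\end{lemma}

\begin{proof}
{\it Step 1: removal of the small jumps from the weight.} For $r>0$, the set $E_r=\{z:|c(x,z)|>r\}$ has finite $\nu$-measure. Put
\[
M^r=\int_0^1\!\!\int_{E_{2r}}\dot c(x,z)N(du,dz),\qquad S^r=\eps^{-1}\E[M^r\cdot T\,|\,Y_1].
\]
For $q=2,4$ we have $\E|M-M^r|^q\leq C\Delta\int_{E\setminus E_{2r}}|\dot c|^qd\nu+O(\Delta^2)$. Since $c(x,\cdot)$ does not vanish, these integrals tend to $0$ with $r$. By \eqref{FT} and \eqref{H},
\[
\lim_{r\to0}\limsup_{\Delta\to0}\|S_3-S^r\|_2=0 .
\]
Moreover, $\int_{E\setminus E_{2r}}\dot c^\T\cI_\Delta\dot c\,d\nu\to0$ as $r\to0$, uniformly in $\Delta$, because $\cI_\Delta$ is bounded in $L^2(\zeta^2\nu)$. It is therefore enough to prove that, for fixed $r$,
\begin{equation}\label{goal}
\E(S^r)^2-\int_{E_{2r}}\dot c^\T\cI_\Delta\dot c\,d\nu\to0 .
\end{equation}

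{\it Step 2: two Fisher informations.} For a test function $\psi$, \eqref{ibp} and Mecke's formula for the Poisson measure give
\[
\E[\psi(Y_1)S^r]=\E[M^r\cdot\nabla\psi(Y_1)]=\Delta\int_{E_{2r}}\!\int_0^1\dot c\cdot\E\nabla\psi(Y^{u,z})\,du\,d\nu .
\]
Hence $S^rp=\eps f$ and $\E(S^r)^2=\int f^2/\mathsf p$, where
\[
f=-\eps\int_{E_{2r}}\!\int_0^1\dot c\cdot\nabla p^{u,z}du\,d\nu,\qquad\mathsf p=p/\Delta .
\]
Take $0<r'<r$ and define the blurred counterparts
\[
\bar f=-\eps\int_{E_{2r}}\!\int_0^1\dot c\cdot\nabla\bar p^{u,z}du\,d\nu,\qquad\bar{\mathsf p}=\int_{E_{r'}}\!\int_0^1\bar p^{u,z}du\,d\nu .
\]
We apply Lemma \ref{local} with $t=\Delta$ and the bounded weight $w=\zeta^{-2}{\bf1}_{E_{r'}}$. In $L^2(\P')$,
\[
(\bar f/\bar{\mathsf p})(x+Z_\Delta)=\E'\big[{\bf1}_{E_{2r}}(Z)\,\dot c\cdot\eta\,\big|\,Z_\Delta\big]={\bf1}_{E_{2r}}(Z)\,\dot c\cdot s_\Delta+o(1).
\]
Consequently, for every $r'$,
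\begin{equation}\label{blurinfo}
\int\bar f^2/\bar{\mathsf p}=\int_{E_{2r}}\dot c^\T\cI_\Delta\dot c\,d\nu+o(1).
\end{equation}
By \eqref{FT} with $q=4$, $\int f^4/\mathsf p^3=\Delta\E(S^r)^4\leq C_0$. By Jensen's inequality, $\int\bar f^4/\bar{\mathsf p}^3\leq C_0$ as well. The constant $C_0$ does not depend on $\Delta$ or $r'$.

{\it Step 3: comparison in $L^1$.} Let $O=\bB(x,r)$. Lemma \ref{onejump} gives $\|f-\bar f\|_{L^1}\to0$. Since $|c|>2r$ on $E_{2r}$, we also have $\int_O|\bar f|\to0$.

Let $\mathsf n$ be the number of atoms of $N$ with mark in $E_{r'}$. By Mecke's formula, the measure $\E[\mathsf n\,{\bf1}_{\{Y_1\in\cdot\}}]$ has density $\Delta\int_{E_{r'}}\!\int_0^1p^{u,z}du\,d\nu$. Using Lemma \ref{onejump} and $\E(\mathsf n-1)^+=O(\Delta^2)$, we get
\[
\int_{O^c}|\mathsf p-\bar{\mathsf p}|\leq\Delta^{-1}\P\big(\mathsf n=0,\ |Y_1-x|>r\big)+o(1).
\]
By Lemma \ref{expand}(b), $\E[|Y_1-x|^4{\bf1}_{\{\mathsf n=0\}}]\leq C\Delta\int_{E\setminus E_{r'}}|c|^4d\nu+O(\Delta^2)$. Therefore
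\begin{equation}\label{mass}
\lim_{r'\to0}\limsup_{\Delta\to0}\int_{O^c}|\mathsf p-\bar{\mathsf p}|=0 .
\end{equation}

{\it Step 4: conclusion.} For $R>0$, let
\[
\Psi(f,\mathsf p)=\sup_{|\psi|\leq R}\int_{O^c}(2\psi f-\psi^2\mathsf p).
\]
The choice $\psi=(f/\mathsf p){\bf1}_{\{|f/\mathsf p|\leq R\}}$ shows that
\[
\Psi(f,\mathsf p)\leq\int f^2/\mathsf p\leq\Psi(f,\mathsf p)+2R\int_O|f|+C_0R^{-2},
\]
and the same holds for $(\bar f,\bar{\mathsf p})$. On the other hand,
\[
|\Psi(f,\mathsf p)-\Psi(\bar f,\bar{\mathsf p})|\leq2R\|f-\bar f\|_{L^1}+R^2\int_{O^c}|\mathsf p-\bar{\mathsf p}| .
\]
We let $\Delta\to0$, then $r'\to0$, then $R\to\infty$. In view of \eqref{blurinfo} and \eqref{mass}, this proves \eqref{goal}.
\end{proof}

We can now expand the log-likelihood ratio. Take $\Delta=\Delta_n$. Along the segment from $\vt_0$ to $\vt_n$, differentiation is the operator $n^{-1/2}\sum_ih_i\partial_i$. For $\epsilon_0>0$, the second derivative of $\sqrt{p_\vt+\epsilon_0}$ along this segment is
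\[
\frac{p_\vt''}{2(p_\vt+\epsilon_0)^{1/2}}-\frac{(p_\vt')^2}{4(p_\vt+\epsilon_0)^{3/2}} .
\]
By Proposition \ref{weights} and Jensen's inequality, its squared norm in $L^2(dy)$ is at most $\rho/(n^2\Delta)$. Taylor's formula, followed by Fatou's lemma as $\epsilon_0\to0$, gives
\begin{equation}\label{dqm}
\int\Big(\sqrt{p_{\vt_n}}-\sqrt p-\frac{h^\T S}{2\sqrt n}\sqrt p\Big)^2dy\leq\frac{\rho(x)}{n^2\Delta}.
\end{equation}

Let $S^{(k)}$ be the score evaluated at $(X_{t_k},X_{t_{k+1}})$, and let $\E_k$ be the conditional expectation given the path up to $t_k$. Put
\[
\Xi_n=\frac1{\sqrt n}\sum_{k<n}S^{(k)},\qquad\varsigma_k=\frac{h^\T S^{(k)}}{2\sqrt n},\qquad\chi_k=\sqrt{\frac{p_{\vt_n}}{p_{\vt_0}}}(X_{t_k},X_{t_{k+1}})-1,\qquad v_n=\frac14h^\T\Gamma^nh .
\]
We have $\E_kS^{(k)}=0$. Lemmas \ref{blocks} and \ref{key}, dominated convergence in $x$, and Lemma \ref{lln} show that
\[
\frac1n\sum_k\E_k\big[S^{(k)}(S^{(k)})^\T\big]-\Gamma^n\to0
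\]
in probability. By Proposition \ref{weights}, \eqref{dqm} and Lemma \ref{lln},
\[
\frac1{n^2}\sum_k\E_k|S^{(k)}|^4+\sum_k\E_k(\chi_k-\varsigma_k)^2=O_\P\Big(\frac1{n\Delta_n}\Big).
\]
In the second case of (A2) all these conditional expectations are constants, and Lemma \ref{lln} is not needed. The martingale central limit theorem \cite[Corollary 3.1]{HH} now gives the stated convergence of $\Xi_n$.

Finally, $\E_k\chi_k=-\frac12\int(\sqrt{p_{\vt_n}}-\sqrt{p_{\vt_0}})^2(X_{t_k},y)dy$. By \eqref{dqm}, $\sum_k\E_k\chi_k=-v_n/2+o_\P(1)$. Lenglart's inequality and the preceding displays then yield
\[
\sum_k\chi_k=\sum_k\varsigma_k-\frac{v_n}2+o_\P(1),\qquad\sum_k\chi_k^2=v_n+o_\P(1),\qquad\max_k|\chi_k|=o_\P(1).
\]
The log-likelihood ratio is therefore
\[
2\sum_k\log(1+\chi_k)=2\sum_k\varsigma_k-2v_n+o_\P(1)=h^\T\Xi_n-\frac12h^\T\Gamma^nh+o_\P(1),
\]
and Theorem \ref{lan} is proved.\qed

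\section{Proof of Theorem \ref{geo}}

We work at a fixed $x$ for which (A3) holds, with the notation of Lemma \ref{local}. The results are then integrated against $\pi$ by dominated convergence or Fatou's lemma, using the bounds on $\cI_t$ from Section 2.

By Lemma \ref{local}(b), restricting $\nu$ to $\{\zeta\leq R\}$ in the definition of $q_t$ changes $\cI_t$ on this set by $o(1)$ in every $L^q$. The set $\{\zeta>R\}$ contributes arbitrarily little for large $R$, uniformly in $t$. We may thus assume that $\zeta$ is bounded, and likewise that $\varphi$ is bounded in (ii).

We identify each mark with its jump, so that $Z_t=Z+\sqrt t\,\xi$. The law $\mu$ of $Z$ is now a compactly supported probability on $\R^d$, and we normalize $q_t$ to be the density of $Z_t$. By the Besicovitch differentiation theorem, $\mu(\bB(y,r))/F_x(\bB(y,r))$ has a positive finite limit for $\mu$-almost every $y$. Hence $\mu$ inherits from $F_x$ its local dimensions, its rectifiability and the hypothesis of (iii).

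The matrices $\Sigma_u$ and their inverses are now bounded. Writing $g_y$ for the noise density attached to the jump $y$, we have
\begin{equation}\label{gauss}
C^{-1}e^{-C|v|^2}\leq g_y(v),\qquad g_y(v)+|\nabla g_y(v)|\leq Ce^{-|v|^2/C}.
\end{equation}
The upper bound also holds for the derivatives of $g_y$ and $\nabla g_y$ with respect to $A^\pm$. Throughout this section, $\eps=\sqrt t$.

\medskip
\noindent{\it Proof of {\rm(i)} and {\rm(iii)}.} Let $y$ be a Lebesgue point of $A^\pm$ with respect to $\mu$, and suppose that $\mu(\bB(y,r))\leq Cr^\alpha$ for all $r>0$. Suppose also that, along some sequence $t\to0$, the measures $\mu_\eps=\eps^{-\alpha}\mu(y+\eps\,\cdot)$ converge vaguely to $\mu'\neq0$. We have
\[
\eps^{d-\alpha}q_t(y+\eps v)=\int g_{y+\eps v'}(v-v')\,\mu_\eps(dv').
\]
The bounds \eqref{gauss} and $\mu_\eps(\bB(0,R))\leq CR^\alpha$ make the tails of this integral uniformly small. The Lebesgue point property allows us to replace $g_{y+\eps v'}$ by $g_y$. The same applies to the gradient in $v$. Therefore, along the sequence,
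\begin{equation}\label{blow}
s_t(x,y+\eps v)\to-\nabla\log(\mu'*g_y)(v)\qquad\text{for every }v .
\end{equation}

Suppose that $\mu$ is rectifiable. Its components of different dimensions are mutually singular. By the differentiation theorem and \cite[Theorem 2.83]{AFP}, for $\mu$-almost every $y$ the measures $\mu_\eps$, with $\alpha=\dim V$, converge as $t\to0$ to a positive multiple of Lebesgue measure on the tangent space $V$. Then $(\mu'*g_y)(v)$ is proportional to $g^\perp(\Pi v)$, where $\Pi$ is the projection on $V^\perp$. So $s_t\to-\nabla\log g^\perp(\Pi\xi)$ almost surely, and hence in every $L^q$. This gives the limit in (i). By the Cram\'er--Rao inequality, $\cI_0$ is positive definite on $V^\perp$, so its kernel is $V$.

Under the hypothesis of (iii), almost every $y$ in the given set is a Lebesgue point of $A^\pm$. Choose a sequence along which $\tr(\dot c^\T\cI_t\dot c)$ at $y$ attains its lower limit, and extract a subsequence along which $\mu_\eps$ converges. The limit $\mu'$ is nonzero and satisfies $\mu'(\bB(0,R))\leq CR^\alpha$. By \eqref{blow} and Fatou's lemma, the lower limit is at least
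\[
\int\big|\dot c^\T\nabla\log(\mu'*g_y)\big|^2g_y\,dv .
\]
If this integral vanished, the positive continuous function $\mu'*g_y$ would be invariant under translation by the range of $\dot c$. Its integral over $\bB(0,R)$ would then be at least a constant times $R^{\operatorname{rank}\dot c}$ for large $R$. But this integral is $O(R^\alpha)$, which is a contradiction. Fatou's lemma in $(x,z)$ completes the proof of (iii).

\medskip
\noindent{\it Proof of {\rm(ii)}.} Set $\alpha_t(y)=\log\mu(\bB(y,\sqrt t))/\log\sqrt t\geq0$ for $t<1$.

{\it Step 1: a local entropy identity.} We claim that, for every bounded Borel $\psi$,
\begin{equation}\label{bruijn}
\big\langle\E[\psi(Z)\,\xi\cdot s_t]\big\rangle_\Delta=\E\big[\psi(Z)(d-\alpha_\Delta(Z))\big]+o(1),
\end{equation}
where the average is over $t$. Let $\Phi(t)=\E[\psi(Z)\log q_t(Z_t)]$. Differentiating the Gaussian kernels gives $2t\,(\partial_t\log q_t)(Z_t)=\E[|G|^2-d\,|\,Z_t]$. Hence
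\[
2t\,\Phi'(t)=\E\big[\E[\psi(Z)\,|\,Z_t]\,(|G|^2-d)\big]-\E[\psi(Z)\,\xi\cdot s_t].
\]
The first term is bounded. By Lemma \ref{local}(a) it tends to $\E[\psi(Z)(|G|^2-d)]=0$. Integrating against $dt/t$, we find that the left side of \eqref{bruijn} equals $2\Phi(\Delta)/\log(1/\Delta)+o(1)$.

To evaluate $\Phi$, consider $\Theta=\eps^dq_t(Z_t)/\mu(\bB(Z,\eps))$. The lower bound in \eqref{gauss} gives $\Theta\geq C^{-1}e^{-C|\xi|^2}$. The upper bound, after integration in $\xi$, gives
\[
\E\Theta\leq C\iint e^{-|y-y'|^2/(Ct)}\frac{\mu(dy)}{\mu(\bB(y,\eps))}\,\mu(dy').
\]
Partition $\R^d$ into congruent cubes of diameter $\eps$. Each cube $\mathsf Q$ satisfies
\begin{equation}\label{cube}
\int_{\mathsf Q}\frac{\mu(dy)}{\mu(\bB(y,\eps))}\leq1 .
\end{equation}
Summing over the cubes, we get $\E\Theta\leq C$, and so $\E|\log\Theta|\leq C$. Thus
\[
\Phi(t)=\tfrac12\log(1/t)\,\E\big[\psi(Z)(d-\alpha_t(Z))\big]+O(1),
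\]
which proves \eqref{bruijn}.

{\it Step 2: the identity with observed jump time.} Let $\hat s_t=\E[\eta\,|\,Z_t,U]$, so that $s_t=\E[\hat s_t\,|\,Z_t]$. Step 1 applies conditionally on $U=u$, with bounds that are uniform in $u$. Since $\xi=\Sigma\eta$, Lemma \ref{local}(a) gives
\begin{equation}\label{pull}
\E[\xi\,|\,Z_t,U]=\Sigma\hat s_t+o(1)\quad\text{in }L^2 .
\end{equation}
By the same lemma, a bounded $\psi(Z,U)$ is approximated in $L^4$ by $\E[\psi\,|\,Z_t,U]$. Hence $\E[\psi\,\xi\cdot\hat s_t]=\E[\psi\,\hat s_t^\T\Sigma\hat s_t]+o(1)$, and
\begin{equation}\label{bruijnU}
\big\langle\E[\psi(Z,U)\,\hat s_t^\T\Sigma\hat s_t]\big\rangle_\Delta=\E\big[\psi(Z,U)(d-\alpha_\Delta(Z))\big]+o(1).
\end{equation}

{\it Step 3: the two bounds.} We must estimate $f_x(t):=\E[\varphi\tr(\bar\Sigma\cI_t)]=\E[\varphi\,s_t^\T\bar\Sigma s_t]$. By Lemma \ref{local}(a),
\[
(\varphi\bar\Sigma)^{1/2}s_t=\E\big[(\varphi\bar\Sigma)^{1/2}\hat s_t\,\big|\,Z_t\big]+o(1)\quad\text{in }L^2 .
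\]
Jensen's inequality then gives
\[
f_x(t)\leq\E[\varphi\,\hat s_t^\T\bar\Sigma\hat s_t]+o(1)\leq\E\big[\varphi\,e_+(\Sigma^{-1}\bar\Sigma)\,\hat s_t^\T\Sigma\hat s_t\big]+o(1).
\]
By \eqref{bruijnU} and the independence of $U$ and $Z$, we obtain $\langle f_x\rangle_\Delta\leq\E[\varphi\kappa_+(d-\alpha_\Delta)]+o(1)$.

For the lower bound, we use $s^\T\bar\Sigma s\geq2v\cdot s-v^\T\bar\Sigma^{-1}v$ with $s=s_t$ and $v=\Sigma\hat s_t/\kappa_-$. By \eqref{pull} and Lemma \ref{local}(a), $\E[\varphi\,v\cdot s_t]=\E[\varphi\kappa_-^{-1}\xi\cdot s_t]+o(1)$. Therefore
\[
f_x(t)\geq2\,\E\big[\varphi\kappa_-^{-1}\xi\cdot s_t\big]-\E\big[\varphi\kappa_-^{-2}e_+(\bar\Sigma^{-1}\Sigma)\,\hat s_t^\T\Sigma\hat s_t\big]+o(1).
\]
By \eqref{bruijn} and \eqref{bruijnU}, the logarithmic averages of both expectations equal $\E[\varphi\kappa_-^{-1}(d-\alpha_\Delta)]+o(1)$. Hence $\langle f_x\rangle_\Delta\geq\E[\varphi\kappa_-^{-1}(d-\alpha_\Delta)]+o(1)$.

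It remains to let $\Delta\to0$ in $\alpha_\Delta$. Since $\mu$ has compact support, \eqref{cube} gives $\E[1/\mu(\bB(Z,\eps))]\leq C\eps^{-d}$. Thus $\P(\alpha_t(Z)>d+r)\leq C\eps^r$ for all $r>0$, and $\E(\alpha_t(Z)-d)^+\to0$. We may therefore replace $\alpha_\Delta$ by the bounded function $\alpha_\Delta\wedge d$. Its lower and upper limits are $\underline\alpha$ and $\overline\alpha$, as local dimensions are at most $d$ almost everywhere. Fatou's lemma, applied in both directions, gives (ii).\qed

\end{document}
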